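# Sorting and Taxing Two Skills: Lower Bounds and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to tax two-dimensional skills optimally when the planner also assigns workers to firms. We study the model of Boerma, Tsyvinski and Zimin with $N$ worker types, $K\le N$ firm types, linear utility of consumption, and nonnegative indirect utility. Data are polynomially bounded, and the required accuracy is inverse polynomial in $N$. For a fixed assignment, the problem reduces to a linear program. We show that the full problem is NP-hard, even with two almost identical firm types. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(\sqrt N)}$ with two firm types, or in time $2^{o(N)}$ with many. An algorithm with running time $2^{O((\sqrt N+K)\log N)}$ matches both exponents up to the logarithm. Two further results are unconditional. A linear program for the full problem whose inequalities do not depend on the population masses can require $2^{\Omega(\sqrt N)}$ inequalities. Alternating between sorting and taxing can stop at $2^{\Omega(\sqrt N)}$ different suboptimal policies.

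## 1 Introduction

We establish how far the linear programming approach to multidimensional taxation can be extended. Boerma, Tsyvinski and Zimin (2025, henceforth BTZ) study a planner who taxes workers with privately known cognitive and manual skills and assigns them to heterogeneous firms. Given the assignment, they derive optimal tax conditions and turn the problem into a linear program. To find the assignment, they alternate between solving this program and re-sorting workers. They observe the same limit from different starting points, and note that no proof of unique convergence is known.

The difficulty lies in the ranking of workers. With one skill, incentive compatibility determines who goes to the better firm. With two skills, the planner chooses the ranking, and the cost of promoting one worker depends on who else is promoted. We show that this dependence can encode an arbitrary graph.

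We work with the linear consumption utility of BTZ's calibration, their requirement that indirect utility be nonnegative, $N$ worker types and $K\le N$ firm types. With polynomially bounded data and inverse polynomial accuracy, we obtain three results.

First, the planner problem is NP-hard with two firm types whose productivities almost coincide. Under the Exponential Time Hypothesis (ETH), the best exponent of the running time is $\sqrt N$ with two firm types and $N$ with many, up to a logarithmic factor. We prove both the lower and the upper bounds.

Second, the assignment cannot be absorbed into a small linear program. If the inequalities do not depend on the population masses, as is true of incentive constraints and tangent lines, $2^{\Omega(\sqrt N)}$ of them are needed in the worst case. This result uses no complexity assumption.

Third, the optimal tax conditions cannot be completed to an efficiently checkable test of global optimality unless $\mathrm{NP}=\mathrm{coNP}$. The alternating procedure can have exponentially many suboptimal stopping points.

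We now describe the construction. The economy discretizes an almost uniform distribution of absolute and comparative advantage. Binding incentive constraints force all workers along a diagonal of the type grid to share one linear combination of tasks. Promoting a worker therefore moves two whole diagonals. Any two diagonals cross, and the cost of moving both depends on the mass of workers at the crossing. The skill density thus acts as an adjacency matrix.

These are worst-case results with small revenue gaps. They give no lower bound at a fixed accuracy, and they do not show that BTZ's calibrated solution is suboptimal.

**Literature.** With identical firms, the problem is a concave screening problem of the kind studied by Rochet and Choné (1998). Scheuer and Werning (2017) analyze taxation with sorting and one skill. We know of no earlier complexity bound for taxation with sorting and two skills.

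Deterministic mechanism design is hard for unstructured preferences (Conitzer and Sandholm, 2002) and for many goods (Chen et al., 2014). The closest results in fixed dimension concern pricing with two attributes (Chalermsook et al., 2012), menus of contracts with four outcomes (Castiglioni, Marchesi and Gatti, 2022), and two-item auctions with many bidders (Liu, Liu and Wang, 2026). In our setting, preferences are linear in a two-dimensional type and the technology is fixed and smooth. The graph enters only through the masses.

Encoding a graph by crossing rows and columns is familiar from lower bounds for planar problems (Marx, 2007). Our contribution is to obtain such crossings from incentive constraints. Our algorithm builds on Marx and Miltzow (2016). Our bound on linear programs follows the method of Yannakakis (1991) and Braun et al. (2015).

## 2 Environment

We use the utility coordinates of BTZ (Section 3.2). The curvature of the disutility of effort is a fixed rational number $\rho>2$, on which constants may depend.

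**Workers.** Type $i\in\{1,\dots,N\}$ has mass $\pi_i$ and a cost vector $p_i\in\mathbb R^2_{++}$, which is inversely related to its two skills. A bundle $x=(x_c,x_m)\ge0$ records the task inputs raised to the power $\rho$. A worker who consumes $c$ has utility $c-p_i\cdot x$. Indirect utility must be nonnegative, as in BTZ (Appendix A.2), and promised aggregate welfare is zero. With linear utility, this floor is what makes optimal taxes distortionary.

**Technology.** It is optimal to form teams of workers with identical inputs (BTZ, Proposition 1). A worker at a firm with productivity $z$ then produces $zY(x)$, where
$$Y(x)=\tfrac12\big(x_c^{2/\rho}+x_m^{2/\rho}\big).$$

**Assignment.** Firms of type $k\in\{1,\dots,K\}$ have productivity $z_k$ and employ a mass $\nu_k$ of workers, with $\sum_k\nu_k=\sum_i\pi_i$. An assignment is a nonnegative matrix $\gamma$ with row sums $\pi$ and column sums $\nu$.

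## 3 Planning Problem

A policy consists of an assignment $\gamma$, utilities $u_i$ and bundles $x_{ik}$. The planner maximizes revenue, the negative of the resource cost:
$$R=\sum_{i,k}\gamma_{ik}\big[z_kY(x_{ik})-p_i\cdot x_{ik}-u_i\big],\tag{1}$$
subject to
$$u_j\ge u_i+(p_i-p_j)\cdot x_{ik},\qquad u_i\ge0,\qquad x_{ik}\ge0\qquad\text{for all }i,j,k.\tag{2}$$
We denote the optimal value by $R^*$. A policy is *pure* if $x_{ik}$ does not depend on $k$, as in BTZ. Other policies let indifferent workers of one type take different jobs. Theorems 1 to 3 hold whether or not the planner is restricted to pure policies.

**Definition.** An economy with rational data has *size* $L\ge4$ if $N,K\le L$, all masses, productivities and coordinates of types lie in $[1/L,L]$, and distinct types are at distance at least $1/L$. To *solve* it is to find a feasible policy with revenue at least $R^*-1/L$.

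Three benchmarks are solvable in polynomial time. With identical firms, (1) is concave. With observable skills, it is a transportation problem. With one skill, positive sorting by type is optimal and the remaining problem is concave. Hardness therefore requires firm heterogeneity, private information and a second skill together.

## 4 Characterization

### 4.1 Running Time

We use ETH in the form that 3-SAT with $n$ variables has no $2^{o(n)}$ algorithm.

**Theorem 1.** *Hardness.* Consider economies whose size and encoding length are bounded by a sufficiently large fixed power of $N$.

(a) Solving them is NP-hard even if $K=2$, $z_1<z_2\le(1+1/N)z_1$, and all $\pi_i\in[1/2,3]$. Under ETH, this case cannot be solved in time $2^{o(\sqrt N)}$.

(b) Under ETH, the case $K\le N$ cannot be solved in time $2^{o(N)}$.

**Theorem 2.** *Algorithm.* An economy of size $L$ can be solved in time $L^{O(\sqrt N+K)}$, times a polynomial in its encoding length.

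The proofs are in Appendices A.5 and A.6. The square root appears because incentive compatibility can be verified on a triangulation of the types, and triangulations have separators with $O(\sqrt N)$ vertices. The term $K$ pays for tracking employment at each firm type.

### 4.2 Linear Programs

Consider a family of economies with common types and productivities. A *plan* gives each worker type a utility, a bundle in $[1/2,2]^2$ and a firm type.

**Definition.** A *linear representation* with accuracy $\varepsilon$ consists of:

- one system of linear inequalities, in any number of variables;
- for each economy, an affine objective and any number of linear equations;
- for each plan, a point.

Whenever a plan is feasible in an economy, its point must satisfy the inequalities and that economy's equations, with objective within $\varepsilon$ of its revenue. The value of each economy's linear program must be at most $R^*+\varepsilon$.

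For a fixed assignment, BTZ's Legendre linearization has this form, with a number of inequalities polynomial in $L$ and $1/\varepsilon$.

**Theorem 3.** *No Small Linear Program.* For infinitely many $N$, there is a family of economies as in Theorem 1(a), of size $L=N^{O(1)}$, for which every linear representation with accuracy $1/L$ has $2^{\Omega(\sqrt N)}$ inequalities.

The proof is in Appendix A.7.

### 4.3 Optimality Conditions

Call a pure policy a *stopping point* if its allocation is the best pure allocation for its assignment, and every worker at a better firm has a strictly higher $Y(x)$ than every worker at a worse firm. The alternating procedure does not move from such a policy. The policy also satisfies all first-order conditions derived for a fixed assignment. These include the implementability condition behind BTZ's stochastic dominance theorem.

**Corollary 4.** *Limits of Optimal Tax Conditions.* Consider the economies of Theorem 1(a).

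(a) Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time test, given an economy and a number $R$, accepts some certificate of polynomial length whenever $R^*\le R$ and accepts none when $R^*\ge R+1/L$.

(b) For infinitely many $N$, some economy has $2^{\Omega(\sqrt N)}$ stopping points with revenue below $R^*-1/L$.

The proof is in Appendix A.5. For a fixed assignment, Lagrange multipliers provide the certificates described in (a). Part (a) rules out any counterpart once the assignment is chosen.

## 5 A Hard Economy

We first construct a quadratic economy, and then embed it in the tax problem.

### 5.1 Quadratic Economy

Consider the integer points $(t,s)$ with $0\le t\le T$ and $0\le s\le C$, where $T\ge1$. The height $t$ measures absolute advantage, and the column $s$ measures comparative advantage. Either all points are types, or $T=C=4n-2$ and we remove the *holes*
$$[a,b]:=(b-a,\ a+b),\qquad 0\le a<b<2n.$$
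The type directly below a hole is its *owner*. Type $i$, located at $\theta_i=(t,s)$, represents a cell of length $\ell_i$, where $\ell_i=2$ for owners and $\ell_i=1$ otherwise. Its mass is $\pi_i=\ell_iy_i$, so $y_i>0$ is a density. The next type below $i$ in its column is $i^-$.

Firm type $k$ has a productivity offset $\Delta\zeta_k$, where $\zeta_k\in[-1,1]$ and $\Delta>0$ is small. Let $\psi(q)=q_1^2+q_2^2/2$. The planner chooses $\gamma$, rents $v_i$ and bundles $q_{ik}\in\mathbb R^2$ to maximize
$$Q=\sum_{i,k}\gamma_{ik}\big[\theta_i\cdot q_{ik}+\Delta\zeta_kq_{ik,1}-\psi(q_{ik})-v_i\big],\tag{3}$$
subject to $v_j\ge v_i+(\theta_j-\theta_i)\cdot q_{ik}$, and to the floor $v_i\ge s^2/2$ in the row $t=0$.

We assume there is a function $d$, positive on holes and zero elsewhere, such that $d(t+1,s)\le y_i/2$ for every type and
$$(T+1-t)(y_i-y_{i^-})=d(t,s-1)+d(t,s+1)-d(t-1,s)-d(t+1,s)\tag{4}$$
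for every type with $t\ge1$. We also assume that $K$, $y_i$, $1/y_i$, and $1/d$ on holes are polynomially bounded in $N$.

The letter $B$ denotes such a polynomial bound. It may change from line to line, and it never depends on $\Delta$ or on the parameter $\delta$ introduced below. We choose $\Delta$, and then $\delta$, to be $N$ raised to sufficiently large negative integer powers.

### 5.2 Identical Firms

Define
$$\hat v_i=\tfrac12\big(t^2-(T+1)t+s^2\big),\qquad \hat q_i=\big(t+\tfrac12(\ell_i-T-1),\ s\big).$$
We call three kinds of constraints *tight*: the floors, those that deter a type from taking the bundle of the next type below, and those that deter the two types beside a hole from taking its owner's bundle.

**Lemma 1.** At $(\hat v,\hat q)$, the tight constraints bind, and all other constraints between distinct types have slack at least $1/2$. For some constant $\hat Q$, every pure policy satisfies
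$$\sum_i\pi_i\big[\theta_i\cdot q_i-\psi(q_i)-v_i\big]=\hat Q-\sum_i\pi_i\psi(q_i-\hat q_i)-P,$$
where $P$ is a sum of the slacks in the tight constraints, with fixed weights of at least $1/B$.

The proof is in Appendix A.1. In particular, $(\hat v,\hat q)$ is optimal when firms are identical.

### 5.3 Heterogeneous Firms

A small productivity difference is not worth relaxing a tight constraint. The planner therefore changes bundles only within the linear space $E$ of vectors $h=(h_i)$ such that, for some $f\in\mathbb R^{2n}$,
$$h_i=(f_a+f_b,\ f_b-f_a)\ \text{ if $i$ owns }[a,b],\qquad h_{i,1}=2f_a\ \text{ if }\theta_i=(0,2a).\tag{5}$$
All other coordinates are free. Without holes, every coordinate is free. The number $f_a$ moves one diagonal of the grid, reflected at the bottom row. Diagonals $a$ and $b$ cross at the hole $[a,b]$.

Let $\bar\zeta_i$ and $\bar q_i$ be the averages of $\zeta_k$ and $q_{ik}$ with weights $\gamma_{ik}/\pi_i$. Define
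$$\phi(\bar\zeta,h)=\sum_i\pi_i\big[\bar\zeta_ih_{i,1}-\psi(h_i)\big],\qquad\Phi(\bar\zeta)=\max_{h\in E}\phi(\bar\zeta,h),\qquad Q_1(\bar\zeta)=\hat Q+\Delta\sum_i\pi_i\bar\zeta_i\hat q_{i,1}.$$
The maximizer $h^*$ satisfies $|h^*|\le B$, because $\phi(\bar\zeta,h^*)\ge0$. The function $\Phi$ is convex and $B$-Lipschitz.

**Lemma 2.** Fix an assignment.

(a) If $h\in E$ and $|h|\le B$, the bundles $\hat q+\Delta h$ belong to a feasible pure policy with value $Q_1+\Delta^2\phi(\bar\zeta,h)$. Its rents do not depend on the masses.

(b) Every feasible policy satisfies
$$Q\le Q_1+\Delta^2\Phi+\frac{\Delta^2}2\sum_{i:\,t=T}\pi_i(1-\bar\zeta_i)-\sum_i\pi_i\psi(\bar q_i-\hat q_i-\Delta h_i^*).\tag{6}$$

The proof is in Appendix A.2.

### 5.4 Return to the Tax Problem

Let $\beta=1-2/\rho$, and let $r$ be a rational number with $O(\log N)$ bits and $|r-\sqrt2|\le\delta$. For type $i$, put $t'=t-r\delta s^2/2$. We keep the masses and set
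$$\begin{aligned}p_i&=(1,1)-\beta\delta\,(t'/r+s,\ t'/r-s),&z_k&=\rho\,(1+\beta\delta\Delta\zeta_k/r),\\x&=(1,1)+\delta\,(rq_1+q_2,\ rq_1-q_2),&u_i&=2\beta\delta t'/r+2\beta\delta^2v_i.\end{aligned}\tag{7}$$
This is an economy of size $N^{O(1)}$. We write its revenue as $R=\sum_k\nu_k(z_k-2)+2\beta\delta^2Q_\delta$.

**Lemma 3.** Fix an assignment. In maximizing $Q$ or $Q_\delta$, we may restrict attention to $|v|,|q|\le B$, and the best pure policy satisfies this bound. A bounded policy that is feasible in one problem can be moved by at most $B\delta$ to a policy that is feasible in the other. The two objectives then differ by at most $B\delta$. The move preserves purity and does not depend on the masses.

The proof is in Appendix A.3.

### 5.5 Encoding a Matrix in the Skill Distribution

A symmetric integer $n\times n$ matrix $W$ is *admissible* if its diagonal and row sums are zero and $|W_{ab}|\le n$. A vector $\sigma\in\{-1,1\}^n$ is *balanced* if its entries sum to zero.

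**Proposition 5.** *Embedding.* For each large even $n$, there are $N=\Theta(n^2)$ types, two productivities, a scale $S\ge n^{-O(1)}$, and a plan $\mathcal P_\sigma$ for each balanced $\sigma$, with the following property. From any admissible $W$, one can compute in polynomial time an economy on these types and productivities, as in Theorem 1(a), together with $S$ and a number $R_W$, such that:

(i) $\mathcal P_\sigma$ is feasible, with revenue within $S/n$ of $R_W-S\,\sigma^\top W\sigma$;

(ii) $R^*\le\max_\sigma\big(R_W-S\,\sigma^\top W\sigma\big)+S/n$;

(iii) the best pure policy with the assignment of $\mathcal P_\sigma$ is a stopping point, with revenue within $S/n$ of $R_W-S\,\sigma^\top W\sigma$. Different $\sigma$ give different assignments.

The proof is in Appendix A.4. With identical firms, the $n$ owners of the holes $[a,a+n]$ are tied in the ranking, and the better firms have room for half of them. The vector $\sigma$ selects this half. The matrix $W$ is a small perturbation of the density where their diagonals cross. All densities lie within $1/n$ of one.

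## 6 Conclusion

With two skills, choosing who works where changes the nature of the optimal tax problem. Even under linear utility, a program of polynomial size becomes an NP-hard problem at inverse polynomial accuracy. Under ETH, the exponent in Theorem 2 is the best possible up to a logarithm, both for two firm types and for many. A general guarantee for the alternating procedure therefore requires further restrictions on the economy.

## A Proofs

### A.1 Lemma 1

Let $c_i=\theta_i+(\ell_i/2,0)$. At $(\hat v,\hat q)$, the constraint that deters $j$ from taking $i$'s bundle has slack
$$\tfrac12\big(|\theta_j-c_i|^2-\ell_i^2/4\big).$$
If $\ell_i=2$, then $c_i$ is a hole. Its four neighbors are types, since every hole has $t+s$ even. For $j\neq i$, the slack is therefore zero in the tight cases and at least $1/2$ otherwise. The floors bind by the definition of $\hat v$.

For type $i$ at $(t,s)$ with $t<T$, write $d_i=d(t+1,s)$. Define $P$ by the following weights:

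- $y_i(T+1-t-\ell_i)-d_i\ge y_i/2$ on the constraint that deters the next type above;
- $d_i$ on each of the two side constraints, if $i$ is an owner;
- $y_i(T+1)+d_i$ on the floor, if $t=0$.

Add $P$ to the left side of the identity. For every $i$, the terms in $q_i$ are
$$\pi_i\big[\theta_i\cdot q_i-\psi(q_i)-(T+1-t-\ell_i)q_{i,1}\big]=-\pi_i\psi(q_i-\hat q_i)+\text{constant}.$$
For $t\ge1$, the coefficient of $v_i$ is
$$-(T+1-t)(y_i-y_{i^-})+d(t,s-1)+d(t,s+1)-d(t-1,s)-d(t+1,s),$$
which vanishes by (4). For $t=0$, it vanishes by the choice of the floor weight. The remaining constant $\hat Q$ is the value at $(\hat v,\hat q)$. ∎

### A.2 Lemma 2

For a function $w$ on the types and $a\le b+1$, write $w_{ab}=w(b-a+1,a+b)$. Its values above, below, left and right of the hole $[a,b]$ are $w_{ab}$, $w_{a+1,b-1}$, $w_{a,b-1}$ and $w_{a+1,b}$.

**Part (a).** Set $w=0$ in the bottom row and $w_i=w_{i^-}+\ell_{i^-}h_{i^-,1}$ above it. If there are holes, (5) gives $w_{ab}=2(f_a+\dots+f_b)$. The values right and left of $[a,b]$ thus exceed its owner's value by $2f_b=h_{i,1}+h_{i,2}$ and $2f_a=h_{i,1}-h_{i,2}$.

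All tight constraints therefore bind at $(\hat v+\Delta w,\hat q+\Delta h)$. The other slacks change by at most $B\Delta<1/2$. Lemma 1 with $P=0$ gives the value.

**Part (b).** The pure policy $(v,\bar q)$ is feasible. Let $e$ be its total slack in the tight constraints, so that $P\ge e/B$. Put $w=v-\hat v$ and $g=\bar q-\hat q$.

We first show that $g$ is within $2e$ of $E$ in every coordinate. This is trivial without holes. Otherwise, at a hole whose top, left and right constraints have slacks $e_1,e_2,e_3$,
$$w_{ab}+w_{a+1,b-1}-w_{a,b-1}-w_{a+1,b}=e_1-e_2-e_3.$$
Sum this over the holes $[a',b']$ with $a\le a'<b'\le b$. The left side telescopes to
$$w_{ab}-\sum_{j=a}^bw_{jj}+\sum_{j=a}^{b-1}w_{j+1,j}.$$
The terms $w_{j+1,j}$ are floor slacks. With $f_j=w_{jj}/2$, we obtain $|w_{ab}-2(f_a+\dots+f_b)|\le e$, which also holds for $a=b+1$. The owner of $[a,b]$ has
$$2g_{i,1}=w_{ab}-w_{a+1,b-1}-e_1,\qquad 2g_{i,2}=w_{a+1,b}-w_{a,b-1}+e_2-e_3.$$
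The type at $(0,2a)$ has $|g_{i,1}-w_{aa}|\le e$. This proves the claim.

By Lemma 1,
$$Q=Q_1+\sum_i\pi_i\big[\Delta\bar\zeta_ig_{i,1}-\psi(g_i)\big]-P+\sum_iG_i,$$
where the gain from giving type $i$ several bundles is
$$G_i=\sum_k\gamma_{ik}\big[\Delta(\zeta_k-\bar\zeta_i)(q_{ik,1}-\bar q_{i,1})-\psi(q_{ik}-\bar q_i)\big].$$

Expand the first sum around $g=\Delta h^*$. Its gradient there has norm at most $B\Delta$ and annihilates $E$. The sum is therefore at most
$$\Delta^2\Phi+B\Delta e-\sum_i\pi_i\psi(g_i-\Delta h_i^*).$$

If $t<T$, the constraint of the next type above bounds all $q_{ik,1}$ by a common number that exceeds $\bar q_{i,1}$ by at most $e$. Since $|\zeta_k-\bar\zeta_i|\le2$, this gives $G_i\le2\Delta\pi_ie$. If $t=T$, completing the square gives
$$G_i\le\Delta^2\pi_i(1-\bar\zeta_i^2)/4\le\Delta^2\pi_i(1-\bar\zeta_i)/2.$$
For small $\Delta$, the term $P\ge e/B$ absorbs all terms of order $B\Delta e$. This yields (6). ∎

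### A.3 Lemma 3

Define the convex function $\Psi\ge0$ by $\rho Y(x)=\rho+2\delta rq_1-2\beta\delta^2\Psi(q)$. Taylor's theorem gives
$$\Psi(q)=\psi(q)+O\big(\delta(1+|q|^3)\big)\qquad\text{for }|q|\le1/(4\delta).$$
With $\theta_i'=(t',s)$, substituting (7) into (1) gives
$$Q_\delta=\sum_{i,k}\gamma_{ik}\big[\theta'_i\cdot q_{ik}+\Delta\zeta_kq_{ik,1}-(z_k/\rho)\Psi(q_{ik})-v_i\big].$$
The constraints (2) become
$$v_j\ge v_i+(\theta'_j-\theta'_i)\cdot q_{ik},\qquad v_i\ge s^2/2-t/(r\delta),\qquad x_{ik}\ge0.$$
The reference policy $v_i=1+|\theta_i|^2/2$, $q_{ik}=\theta_i$ has value at least $-B$ in both problems. It has slack at least $1/4$ in the floors and in all constraints between distinct types.

**Bounds.** We treat $Q_\delta$, since the argument for $Q$ is the same. Let $Z=\sum\gamma_{ik}|q_{ik}|$. Summing constraints up a column gives $v_j\ge-B_0Z$, for a polynomial bound $B_0$. Hence, for another such bound $B_1$,
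$$Q_\delta\le B_1Z-\tfrac12\sum_{i,k}\gamma_{ik}\Psi(q_{ik})-\sum_j\pi_j(v_j+B_0Z).$$
For small $\delta$, we have $\Psi(q)\ge4B_1|q|$ on the circle $|q|=16B_1$. Convexity and $\Psi(0)=0$ then give $\Psi(q)\ge4B_1|q|-64B_1^2$ throughout the domain. Thus
$$Q_\delta\le B-B_1Z-\sum_j\pi_j(v_j+B_0Z).$$
Every policy that is at least as good as the reference policy therefore has $Z,|v|,|\bar q|\le B$.

Now replace $q_{ik}$ by $\bar q_i$ whenever this raises its bracket in $Q_\delta$. This preserves feasibility. A bundle that is not replaced has a bracket of at least $-B$, so it is bounded by $B$.

**Transfer.** On bounded policies, the objectives and incentive constraints of the two problems differ by at most $B\delta$. The bottom floors coincide, while the other floors and $x\ge0$ hold automatically. Mixing with the reference policy, with weight $B\delta$, restores feasibility in either direction. It changes the policy and its value by at most $B\delta$. ∎

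### A.4 Proposition 5

**Masses.** We use the grid with holes. Set $\eta=n^{-4}$, $\omega=n^{-9}$, and
$$y_{ab}=1+\omega W_{a\bmod n,\ b\bmod n},\qquad 0\le a,b<2n.$$
Give density $y_{ab}$ to the owner of $[a,b]$, and density $y_{aa}=1$ to the type at $(0,2a)$. This covers the bottom row.

Write $d_{ab}$ for the value of $d$ at $[a,b]$, with $d_{aa}=0$. At an owner with $b-a\ge2$, equation (4) reads
$$d_{ab}-d_{a,b-1}-d_{a+1,b}+d_{a+1,b-1}=\mu_{ab},\qquad\mu_{ab}:=-(T+2-b+a)(y_{ab}-y_{a+1,b-1}).$$
Set $\mu_{a,a+1}=\eta$. Then $d_{ab}=\sum_{a\le a'<b'\le b}\mu_{a'b'}$ solves these equations. The terms with $b'-a'\ge2$ total at most $16\omega n^4\le\eta/2$ in absolute value. Hence $\eta/2\le d_{ab}\le2n\eta$.

The remaining types lie above the owners in their columns. We define their densities by (4), moving upward. Then $|y_i-1|\le\omega n+16n^2\eta\le1/n$ for all $i$, and the assumptions of Section 5.1 hold.

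**Assignments.** Let $\zeta_i^*=\operatorname{sign}(t+\ell_i/2-n)$. It vanishes exactly for the $n$ owners of the holes $[a,a+n]$. We call them *marginal*, and each has mass two. Take $\zeta_1=-1$ and $\zeta_2=1$. Let $\nu_2$ be $n$ plus the mass of the types with $\zeta_i^*=1$, and let $\nu_1$ be the remaining mass. Every assignment then satisfies $\sum_i\pi_i(\bar\zeta_i-\zeta_i^*)=0$.

Let $D=\sum\pi_i|\bar\zeta_i-\zeta_i^*|$, where the sum is over nonmarginal types. For these types $|t+\ell_i/2-n|\ge1/2$, so
$$Q_1(\bar\zeta)\le Q_1(\zeta^*)-\Delta D/2.$$
We can move $\bar\zeta$ to the face $\{D=0\}$ by a change of at most $2D$ in the $\pi$-weighted $\ell^1$ norm. This changes $\Phi$ by at most $BD$. The top-row sum in (6) is at most $D$. For small $\Delta$, (6) therefore gives
$$Q\le Q_1(\zeta^*)+\Delta^2\max_{D=0}\Phi.\tag{8}$$
Since $\Phi$ is convex and $n$ is even, the maximum occurs where the marginal types' offsets form a balanced vector $\sigma$. For each such assignment, Lemma 2 shows that the optimal value is exactly $Q_1(\zeta^*)+\Delta^2\Phi$, and that a pure policy attains it.

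**Values.** Fix a balanced $\sigma$. The free coordinates of $h$ contribute a constant to $\Phi$, and their maximizers do not depend on $W$. The owner of $[a,b]$ has
$$\pi_i\psi(h_i)=y_{ab}\big(3f_a^2+3f_b^2+2f_af_b\big),$$
and the type at $(0,2a)$ adds $4f_a^2$. Each row of $(y_{ab})$ sums to $2n$. The rest of $\phi$ is therefore
$$2F^\top f-f^\top Mf,\qquad M=6nI+(y_{ab}),\qquad F=(\sigma,\sigma)+F^0,$$
where $F^0_a=\sum_by_{ab}\operatorname{sign}(|a-b|-n)$. Since $M\succeq5nI$, the maximum is $F^\top M^{-1}F$, attained at $f=M^{-1}F$.

The space $U=\{(\chi,\chi):\chi\in\mathbb R^n,\ \sum_a\chi_a=0\}$ is invariant under $M$, which acts on it as $6nI+2\omega W$. For $a,b<n$, the four pairs in $\{a,a+n\}\times\{b,b+n\}$ have the same density, and their signs in $F^0$ sum to $-2$. Thus $F^0_a+F^0_{a+n}=-2n$ for every $a<n$, so $F^0\perp U$. It follows that
$$\Phi=\text{constant}+2\sigma^\top(6nI+2\omega W)^{-1}\sigma=\Phi_W-\frac{\omega}{9n^2}\,\sigma^\top W\sigma+O(\omega^2n^2),\tag{9}$$
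where we used $\|W\|\le n^2$. The number $\Phi_W$ does not depend on $\sigma$ and is computable in polynomial time. Define
$$S=\frac{2\beta\delta^2\Delta^2\omega}{9n^2},\qquad R_W=\sum_k\nu_k(z_k-2)+2\beta\delta^2\big[Q_1(\zeta^*)+\Delta^2\Phi_W\big].$$
Equations (8) and (9) and Lemma 3 give (ii) and the revenue claim in (iii).

**Plans.** Let $f'$ be the maximizer for $W=0$. Define $\mathcal P_\sigma$ from the corresponding $h$ through Lemmas 2(a) and 3. This plan does not depend on $W$. Since $|f'|=O(\sqrt n)$, we have $|F-Mf'|=O(\omega n^{5/2})$. Using $f'$ instead of $f$ thus lowers $\phi$ by $O(\omega^2n^4)$, which lowers revenue by $O(S/n^3)$. This proves (i).

**Stopping points.** Since $M^{-1}F^0\perp U$, marginal type $a$ has
$$h^*_{i,1}=f_a+f_{a+n}=\text{constant}+\frac{\sigma_a}{3n}+O(\omega\sqrt n).$$
The values of $\hat q_{i,1}$ for nonmarginal types differ from the marginal value by at least $1/2$, with sign $\zeta_i^*$. At $\hat q+\Delta h^*$, every type at a better firm therefore has a first coordinate at least $\Delta/(2n)$ above that of every type at a worse firm.

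By Lemma 3 and the last term of (6), the best pure bundles in the tax problem are within $B\sqrt\delta$ of $\hat q+\Delta h^*$. Finally, $Y(x)$ is an increasing affine function of $q_1-\beta\delta\Psi(q)/r=q_1+O(B\delta)$. The ranking is thus strict for small $\delta$. ∎

### A.5 Theorem 1 and Corollary 4

**Theorem 1(a).** For a symmetric integer matrix $G$ of order $n/2$ with zero diagonal and entries bounded by $n$, the matrix
$$W(G)=\begin{pmatrix}G&-G\\-G&G\end{pmatrix}$$
is admissible. If $\sigma=(\sigma',\sigma'')$ and $\chi=(\sigma'-\sigma'')/2$, then $\sigma^\top W\sigma=4\chi^\top G\chi$. This is affine in each coordinate of $\chi$, so it is minimized at a sign vector. Every sign vector arises from the balanced vector $(\chi,-\chi)$. Hence
$$\min_\sigma\sigma^\top W(G)\sigma=4\min_{\chi\in\{-1,1\}^{n/2}}\chi^\top G\chi.\tag{10}$$

Let $G$ be the adjacency matrix of a graph with $m$ edges and maximum cut $\kappa$. By Proposition 5, $R^*$ is within $S/n$ of $R_W+S(16\kappa-8m)$. Solving the economy with $L\ge1/S$ therefore determines $\kappa$. Maximum cut is NP-hard. Under ETH it has no $2^{o(n)}$ algorithm, by the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the standard linear-size reduction from 3-SAT. Since $N=\Theta(n^2)$, part (a) follows.

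**Theorem 1(b).** Under ETH, no $2^{o(n)}$ algorithm decides whether the $n$ vertices of a graph of maximum degree four can be partitioned into triangles (van Rooij, van Kooten Niekerk and Bodlaender, 2013). We may assume that $3$ divides $n$ and that every vertex lies in a triangle. The number $m$ of triangles then satisfies $n/3\le m\le2n$. Number the vertices, and color them properly with five colors.

We first build a packing problem, in the manner of Garey and Johnson (1979). Sizes have twelve digits: a count and a name for each color, a filler digit, and a mark. The base is polynomial in $n$ and large enough to prevent carries. Digits that we do not mention are zero.

- A vertex in $j$ triangles gives $j$ items, each with count one and the vertex's name in its color. Exactly one of them has mark one.
- There are $m$ filler items with filler digit one. Of these, $n/3$ have mark zero and the others have mark three.
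- Each triangle gives a bin. Its size has count one and the vertex's name in each of the triangle's three colors, filler digit one, and mark three.

Items and bins have the same total size. An exactly filled bin holds one filler and one item from each of its vertices, and either all or none of those three items are marked. An exact packing therefore exists if and only if the partition does.

Now take the grid without holes, with $T=1$ and one column per item. Both types in a column have mass equal to the item's size, so (4) holds with $d=0$. One firm type has $\zeta=1$ and employs the total mass of the top row. Bin $k$ becomes a firm type with $\zeta_k=-k/m$ and $\nu_k$ equal to its size. Thus $N=8m$ and $K=m+1$.

Let $D=\sum_{i:\,t=1}\pi_i(1-\bar\zeta_i)$ and $V=\sum_{i,k}\gamma_{ik}(\zeta_k-\bar\zeta_i)^2$. Then $Q_1=\text{constant}-\Delta D$, and
$$\Phi=\tfrac14\sum_i\pi_i\bar\zeta_i^2=\tfrac14\Big(\sum_k\nu_k\zeta_k^2-V\Big).$$
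Lemma 2 gives $Q\le\bar Q-\Delta D/2-\Delta^2V/4$ for a computable constant $\bar Q$. A pure policy attains $\bar Q$ if an exact packing exists.

Suppose none exists. The objective is linear in $\gamma$, so we may take $\gamma$ to be a vertex of the transportation polytope, which is integral. Then either $D\ge1$, or some bottom type is divided between bins and $V\ge1/(2m^2)$. In both cases $Q\le\bar Q-\Delta^2/(8m^2)$. Lemma 3 transfers this gap to the tax problem. ∎

**Corollary 4.** By the proof of Theorem 1(a), the test in part (a) would certify that a graph has no cut above a given size. This problem is coNP-complete.

For part (b), fix a balanced $\chi$ and let $W_{ab}=-(n-1)\chi_a\chi_b-1$ for $a\ne b$, with zero diagonal. This matrix is admissible, and $-\sigma^\top W\sigma=(n-1)(\chi\cdot\sigma)^2+\text{constant}$. Proposition 5 gives $\binom n{n/2}$ stopping points. All except those with $\sigma=\pm\chi$ lose more than $S$. ∎

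### A.6 Theorem 2

We use the following result of Marx and Miltzow (2016, Theorem 5 of the arXiv version). Take $N$ points in the plane, no three on a line and no four on a circle. An *annotated triangle* is an empty triangle on these points, with a string of $N^{O(1)}$ bits on each vertex and edge. Given a list of $\Lambda$ annotated triangles, one can count the annotated triangulations whose triangles all belong to the list in time $(N\Lambda)^{O(\sqrt N)}$.

In this proof, $B$ denotes a polynomial in $L$. Revenue is linear in $\gamma$ and (2) does not involve $\gamma$, so we may take $\gamma$ to be a vertex of the transportation polytope. If $N\le\log_2L$, we solve a concave program for each of the at most $2^{NK}\le L^K$ vertices. We now assume $N>\log_2L$.

**Rounding.** The surplus $z_kY(x)-p_i\cdot x$ is at most $B-|x|/B$. A policy with nonnegative revenue therefore has utilities and average bundles at most $B$. Replacing a bundle by its type's average whenever this raises its surplus bounds all bundles by $B$.

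Let $\bar p=(L+1,L+1)$. The policy $x_{ik}=\bar p-p_i$, $u_i=1+|\bar p-p_i|^2/2$ has slack at least $1/(2L^2)$ between distinct types. Mixing with it repairs, or protects against, errors of size $e$ in (2). By concavity, this costs at most $Be$ in revenue. With a total loss below $1/L$, we may therefore:

- move the types slightly into general position;
- round the masses to multiples of a common unit $1/B$, keeping the two totals equal;
- restrict utilities and bundles to a grid with $B$ points, rounding bundles upward;
- round each type's revenue to a multiple of a common unit $1/B$.

A solution converts back by one more mixing step and a small reassignment of mass.

**Labels.** A vertex $\gamma$ has at most $N+K-1$ positive entries, all multiples of the mass unit. At most $K-1$ worker types thus use several firm types, and they account for at most $2K-2$ entries. We enumerate these types with their entries, utilities and bundles, in $L^{O(K)}$ ways. For pure policies, we require each such type to have a single bundle.

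An enumerated type has one *label*, consisting of these data. Every other type has at most $B$ possible labels, each consisting of a utility, a bundle and a firm type. Unused bundles $x_{ik}$ are set equal to a used bundle of type $i$.

**Locality.** A labeling is incentive compatible if and only if some triangulation of the types has two properties. First, the piecewise affine interpolant of $u$ is convex across each interior edge. Second, the incentive constraints hold within each triangle.

For necessity, the points $(p_i,u_i)$ lie on a convex function, and we triangulate the faces of their lower convex hull. For sufficiency, the first property makes the interpolant convex. By the second, the affine function $p\mapsto u_i+(p_i-p)\cdot x_{ik}$ supports it near $p_i$, and hence everywhere.

Annotate each vertex with its label, and each edge with its opposite vertices and their utilities. The two properties then amount to a list of at most $B$ allowed annotated triangles.

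**Counting.** Attach to each label a monomial in $K+1$ variables. Its exponents record, in the rounding units, the mass sent to each firm type and the revenue, which we shift to be nonnegative. Let $\mathcal Z$ be the sum, over valid annotated triangulations, of the product of their labels' monomials. It has degree at most $B$ and coefficients at most $L^{O(N)}$.

Take a prime larger than this degree. We can evaluate $\mathcal Z$ at any point modulo the prime with one count, by replacing each label with as many copies as the residue of its monomial. Interpolation from $L^{O(K)}$ points, for the first $O(N\log L)$ such primes, determines $\mathcal Z$.

Among its monomials with employment $\nu$, we read off the largest revenue. Fixing labels one at a time recovers a policy. Each count takes time $L^{O(\sqrt N)}$, and there are $L^{O(K)}$ counts. ∎

### A.7 Theorem 3

Let $m\equiv3\pmod 4$. Consider pairs of sets $I,J\subset\{1,\dots,m\}$ of size $(m+1)/4$ with $|I\cap J|\le1$. Let $\mathbb E_0$ and $\mathbb E_1$ denote averages over the pairs with intersection size zero and one. Braun et al. (2015, Lemma 4 of the arXiv version, with $\epsilon=1/2$) prove the following extension of a lemma of Razborov. If $X$ is a nonnegative function of $I$ times a nonnegative function of $J$, then
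$$\tfrac12\mathbb E_0X-\mathbb E_1X\le2^{-\Omega(m)}\max X,\tag{11}$$
where the maximum is over these pairs.

Set $n=2(m+1)$. With $\mathbf 1_I$ the indicator vector of $I$, define $g_I=(2-|I|,\mathbf 1_I)$ and $\chi_J=(1,\mathbf 1-2\cdot\mathbf 1_J)$. Let $G_I$ be $g_Ig_I^\top$ with its diagonal set to zero. Our family consists of the economies of Proposition 5 for the matrices $W(G_I)$, with $L\ge4/S$. For $\sigma_J=(\chi_J,-\chi_J)$,
$$\sigma_J^\top W(G_I)\sigma_J=16\,(1-|I\cap J|)^2-4|g_I|^2.$$
By (10), the minimum over all balanced $\sigma$ is $-4|g_I|^2$.

Take a linear representation with $\Lambda$ inequalities. Let $A(I,J)$ be the value of the program for economy $I$, minus its objective at the point of $\mathcal P_{\sigma_J}$. Proposition 5 gives
$$\big|A(I,J)-16S(1-|I\cap J|)^2\big|\le2S/n+2/L\le S.$$

By linear programming duality, $A$ is a sum of $\Lambda$ terms. Each term is a nonnegative multiplier that depends on $I$, times a nonnegative slack that depends on $J$. The equations contribute nothing, because every $\mathcal P_{\sigma_J}$ is feasible in every economy of the family.

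Each term is at most $17S$ on the pairs considered. Summing (11) over the terms gives
$$\tfrac{15}2S-S\le17S\,\Lambda\,2^{-\Omega(m)}.$$
Hence $\Lambda\ge2^{\Omega(m)}=2^{\Omega(\sqrt N)}$. ∎
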